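# The Price of Skipping Unchanged Updates Under Local Differential Privacy With Malicious Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*—A natural way to save privacy budget in federated learning is to pay only when a client's update changes. We determine how much this can save when an untrusted server must estimate the mean update in each of $T$ rounds and a fraction $\alpha$ of the $n$ clients, fixed in advance, is malicious. Suppose that benign clients hold i.i.d. bounded scalar sequences whose total variation amounts to at most $k$ full changes. Under pure $\varepsilon$-local differential privacy with $\varepsilon\le1$, the minimax per-round error at constant confidence is, up to absolute constants,**

$$\min\Big\{1,\ \frac{\alpha+\sqrt{k/n}}{\varepsilon}\Big(1+\frac{\log(T/k)}{\log(2+n\alpha^2/k)}\Big)\Big\}.$$

**The lower bound allows arbitrary interaction and arbitrary anomaly detection. For a small constant error, the number of clients needed therefore grows as $\log^2T$ without malicious clients, but as a power of $T$ with any constant fraction of them. We give an explicit lower bound on this power. It tends to one as $\varepsilon\to0$ and the target error approaches the one-round error floor of randomized response. For protocols without server feedback, we also determine the minimax maximum error over all rounds, which closes a logarithmic gap in longitudinal frequency estimation even when $\alpha=0$. Finally, we give a replay protocol for vector updates whose costs in the dimension and in the horizon are additive.**

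***Index Terms*—Federated learning, local differential privacy, poisoning attacks, continual observation, minimax lower bounds.**

## I. Introduction

Federated learning (FL) asks the same clients for updates over many rounds. If the server is not trusted, each client must randomize its own reports, and its privacy loss accumulates. Malicious clients can also use the required noise as cover for false reports.

Le et al. [1] address both threats with a scheme called Ada-PPFL. A client whose update has barely moved resends its previous noisy report, and only fresh reports are charged to its budget. The server runs an anomaly detector to remove malicious reports. The aim is that privacy cost should depend on how much the updates change rather than on how long training lasts, while the influence of attackers stays small.

The decision to resend depends on private data and is visible to the server. The privacy proof in [1] does not charge for this information. We ask whether any protocol can achieve the aim of [1], taking as the accuracy requirement that the aggregate be correct in the round in which it is used.

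Earlier results leave this question open. 1) Protocols for slowly changing data achieve polylogarithmic dependence on the horizon [5], [6], but assume that every client is benign. 2) Even then, the known upper and lower bounds do not match [6]–[8]. 3) Manipulation attacks force error of order $\alpha/\varepsilon$ in a single aggregation [9], but this does not show whether saving budget over time increases that error.

We show that it must, and we find the rate. Define

$$\Psi(\kappa)=\min\Big\{1,\ \frac{\alpha+\sqrt{\kappa/n}}{\varepsilon}\Big(1+\frac{\log(T/k)}{\log(2+n\alpha^2/\kappa)}\Big)\Big\}.\tag{1}$$

For scalar updates and pure privacy with $\varepsilon\le1$, the minimax per-round error at confidence $1-\beta$ is $\Theta(\Psi(k\log(1/\beta)))$. Informally, a protocol that lets attackers amplify their one-round influence by at most a factor $A$ must pay for $k(T/k)^{\Theta(1/A)}$ aggregations rather than $k$. The lower bound faces two challenges.

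1) *The first challenge is to handle unlimited interaction.* A server that could wait until round $T$ could locate changes by bisection, so the proof must use the fact that clients do not know their future updates. We spread the change times just before a target round according to the positive half of the Hilbert kernel. The negative half lies in the future and can be added without altering any likelihood. A client's signal then becomes the conditional expectation of the Hilbert transform of a bounded function.

2) *The second challenge is to hide that signal from every detector.* A variance bound is insufficient, since a few clients might carry a strong signal. Hilbert transforms of bounded functions have exponential tails. The malicious clients can therefore cancel all but an exponentially small part of the signal, so that the transcript resembles that of a different, entirely benign population.

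TABLE I

BOUNDS FOR SCALAR UPDATES AT CONSTANT CONFIDENCE (CONSTANT FACTORS OMITTED)

| Work | Malicious clients | Error measured | Result |
|---|---|---|---|
| [5] | no | maximum | upper bound $k\,\mathrm{polylog}(T)/(\varepsilon\sqrt n)$ |
| [6] | no | maximum | upper bound $\sqrt k\log^{3/2}T/(\varepsilon\sqrt n)$ |
| [7], see [6] | no | maximum | lower bound $\sqrt{k\log(T/k)}/(\varepsilon\sqrt n)$ |
| [9] | yes | $T=1$ | tight: $(\alpha+n^{-1/2})/\varepsilon$ |
| This paper | yes | per round | tight: $\Psi(k)$, any interaction |
| This paper | yes | maximum | tight: $\Psi(k\log(eT))$, no feedback |

Our contributions are as follows.

- We give a protocol that sends at most one bit per client per round, together with matching lower bounds for scalar updates and $\varepsilon\le1$ (Theorems 1, 3 and 4).
- We prove a lower bound on the number of clients that is polynomial in $T$, with an explicit exponent. It holds for every $\varepsilon$ and extends to $(\varepsilon,\delta)$-privacy with small $\delta$ (Theorem 5).
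- We give a private and robust replay protocol for vector updates, which may depend on earlier aggregates (Theorem 2).

Section II reviews related work, and Section III gives preliminaries. Section IV formulates the problem, Section V describes the protocols, and Section VI states the guarantees. Section VII concludes. The longer proofs are in the Appendix.

## II. Related Work

**Privacy for evolving data:** Reusing a noisy report goes back to memoization in private telemetry [2], [3]. Joseph et al. [4] let clients vote privately on whether an estimate is stale, and our replay protocol follows that idea. The protocols of [5], [6] combine sparse differences with the tree mechanism of [10], [11]. Our tracker uses the same tree structure with a variable arity. Cohen et al. [12] use the online constraint to prove lower bounds when the curator is trusted.

**Lower bounds for local privacy:** Edmonds et al. [8] characterize noninteractive linear queries by a factorization norm, which gives a factor $\log T$ for a single change. The connection between triangular matrices and the Hilbert kernel is classical [19]. Fully interactive protocols can be exponentially stronger than sequential ones [13], [14], so they need separate arguments. Liu et al. [15] prove sharp rates for a static distribution estimation problem under full interaction. Their argument uses a number of resolutions logarithmic in the sample size, whereas ours grows with the horizon for fixed $n$.

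**Attacks and defenses:** Cheu et al. [9] established the general vulnerability of noninteractive local protocols to manipulation. They also showed that public coins and one-bit reports limit the damage, an idea we use. Further trade-offs appear in [16], [17]. Cryptographic enforcement of the randomizer, as studied in [18], lies outside our information-theoretic model.

**Borrowed tools:** Our upper bound uses the random halfspace mechanism of [22] and the one-item case of Alaei's online selection rule [23]. Lemma 1 is a form of Zygmund's exponential integrability theorem [20], and Lemma 3 is a variant of Gundy's decomposition [21]. We prove the versions that we need.

## III. Preliminaries

Logarithms are natural unless a base is shown, and norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Local differential privacy (LDP):** The *transcript* consists of all messages and all of the server's coins and outputs. Silence counts as a message.

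*Definition 1:* A protocol is $(\varepsilon,\delta)$-LDP if replacing one benign client's entire input $x$ by any admissible $x'$ gives

$$\Pr_x[\text{transcript}\in E]\le e^\varepsilon\Pr_{x'}[\text{transcript}\in E]+\delta$$

for every event $E$. We write $\varepsilon$-LDP when $\delta=0$. Thus $\varepsilon$ is the total client-level budget over all rounds.

**Martingales:** For a martingale $(Z^r)$, let $Z^*=\max_r|Z^r|$. Doob's inequalities give $\mathbb E(Z^*)^p\le4\,\mathbb E|Z^{\rm end}|^p$ for $p\ge2$. They also give $\Pr(Z^*\ge a)\le\mathbb E\phi(Z^{\rm end})/\phi(a)$ for every nonnegative, even, convex $\phi$ with $\phi(a)>0$.

**Relative entropy:** For any event $E$, $\mathrm{KL}(P\|Q)$ is at least the binary divergence between $P(E)$ and $Q(E)$. In particular,

$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2.\tag{2}$$

## IV. Problem Formulation

**System Model:** Fix integers $1\le k\le T$. An *admissible path* is a sequence $x(1),\dots,x(T)$ in the unit ball of $\mathbb R^d$ with

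$$\sum_{t=2}^T\|x(t)-x(t-1)\|\le2k.\tag{3}$$

Every path with at most $k$ changes is admissible. Client $i$ learns $x_i(t)$ at the start of round $t$. The parties then exchange any bounded number of messages, and the server outputs $\hat\mu_t$ before round $t+1$ begins. Clients have independent private coins and may keep state.

A protocol is *feedback-free* if clients receive only public coins that are independent of the data.

**Threat Model:** The server is honest but curious. At most $\alpha n$ clients are malicious, where $0\le\alpha\le1/2$. They are chosen before the execution, independently of the data and coins. They may collude, read the transcript so far, and send arbitrary messages. The attacks in our lower bounds need less: after agreeing on some parameters, each attacker uses only its own view.

**Assumptions:** Benign paths are drawn independently from an unknown law $P$ on admissible paths. Except in Theorem 2, they do not depend on the protocol's outputs.

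**Goals:** The protocol must be LDP and must estimate $\mu_t=\mathbb E_P\,x(t)$. It has *per-round error* $\gamma$ at confidence $1-\beta$ if $\Pr(\|\hat\mu_t-\mu_t\|<\gamma)\ge1-\beta$ for every $t$, every $P$ and every attack. It has *maximum error* $\gamma$ if the same holds for $\max_t\|\hat\mu_t-\mu_t\|$.

## V. Design of the Protocols

### A. The Tracker

Fix an integer $b\ge2$. Divide the rounds into at most $k$ segments of length at most $m_0=\lceil T/k\rceil$, and set

$$R=\lceil\log_bm_0\rceil,\qquad q=\frac1{kb(R+1)},\qquad h=\tanh(\varepsilon/2).$$

Number the rounds in each segment from zero. The *parent* $t^-$ of a round with a positive number is obtained by setting the last nonzero base-$b$ digit of that number to zero. Let $u_i(t)=x_i(t)-x_i(t^-)$. The first round of a segment has no parent, and there we let $u_i(t)=x_i(t)$.

Then $x_i(t)$ is the sum of $u_i$ over the chain $D(t)$ consisting of $t$ and its ancestors, and $|D(t)|\le R+1$. Each step of the path lies in at most $R(b-1)$ of the intervals $(t^-,t]$. Hence $\sum_t\|u_i(t)\|\le k+2kR(b-1)\le2/q$, and

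$$\pi_i(t):=\frac{q\|u_i(t)\|}4\quad\text{satisfies}\quad\sum_t\pi_i(t)\le\frac12.\tag{4}$$

**Algorithm 1: Tracker.** Each client starts with one private token. In round $t$:

1. The server polls each client independently with probability $q$. It sends each polled client an independent vector $g_{i,t}\sim\mathcal N(0,I_d)$.
2. A polled client that still has its token spends it with probability
$$\frac{\|u_i(t)\|/4}{1-\sum_{r<t}\pi_i(r)}.$$
3. A client that spends its token in this round sends a sign $z_{i,t}$ with mean $h\,\mathrm{sign}\langle g_{i,t},u_i(t)\rangle$. Every other polled client sends a uniform sign. Missing or invalid replies are read as $+1$.
4. The server outputs the projection onto the unit ball of
$$\frac{4\sqrt{\pi/2}}{qhn}\sum_{r\in D(t)}\ \sum_{i\text{ polled at }r}z_{i,r}\,g_{i,r}.$$

By (4), the probability in Step 2 is at most one. By induction on $t$, client $i$ spends its token in round $t$ with probability exactly $\pi_i(t)$, given its path. The protocol is feedback-free.

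### B. The Replay Protocol

For large $d$, the server can track a scalar measure of staleness and aggregate vectors only when necessary. Given a target error $\gamma$, put $\xi=\gamma/7$ and $K=\min\{T,\lceil3k/\xi\rceil\}$. Form $2K$ disjoint random cohorts of size $\lfloor n/(2K)\rfloor$.

**Algorithm 2: Replay.**

1. To *refresh* in round $t_0$, run Algorithm 1 with $T=k=1$ and $b=2$ on the current updates of an unused cohort, and output the result.
2. Then start Algorithm 1 on another unused cohort, with $d=k=1$ and horizon $m_0$, on the paths
$$y_i(t)=\min\Big\{1,\sum_{t_0<r\le t}\|x_i(r)-x_i(r-1)\|\Big\}.$$
3. Refresh in the first round of each segment, and in any round after $t_0$ in which the estimate of $\mathbb E\,y(t)$ is at least $2\xi$. A refresh retires the preceding cohorts.
4. In all other rounds, or if no cohorts remain, repeat the last output.

## VI. Theoretical Analysis

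### A. Accuracy Analysis

*Theorem 1:* Let $\varepsilon\le1$ and $\beta\le1/4$, and put $\kappa=k(d+\log(1/\beta))$. At confidence $1-\beta$, Algorithm 1 has per-round error

$$\frac{C(R+1)}{\varepsilon}\Big(\alpha+\sqrt{\frac{b\kappa}n}\Big).$$

With $b=\max\{2,\lfloor n\alpha^2/\kappa\rfloor\}$, it has per-round error $C\Psi(\kappa)$. Replacing $\beta$ by $\beta/T$ gives the corresponding bounds on the maximum error.

*Theorem 2:* Let $\varepsilon,\gamma\le1$, and let $J\ge1$ be an integer with $\alpha\le c\varepsilon\gamma/J$. Use $b=\max\{2,\lceil m_0^{1/J}\rceil\}$ in Step 2 of Algorithm 2. If

$$n\ge\frac{Ck}{\varepsilon^2\gamma^3}\Big(d+J^2(T/k)^{1/J}\log(eT)\Big),$$

then Algorithm 2 has maximum error $\gamma$ at confidence $3/4$, using $O(k/\gamma)$ refreshes.

The same holds if $x_i(t)=\varphi_t(\mathcal D_i,\hat\mu_1,\dots,\hat\mu_{t-1})$ for i.i.d. datasets $\mathcal D_i$ and maps $\varphi_t$ into the unit ball, provided (3) holds for every dataset along the outputs produced. In that case $\mu_t$ is the mean of $\varphi_t$ over a fresh dataset.

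The proofs of Theorems 1 and 2 are in the Appendix.

### B. Security Analysis

*Theorem 3:* Algorithms 1 and 2 are $\varepsilon$-LDP.

*Proof:* Fix the polls and vectors in Algorithm 1. Relative to uniform signs, a client's replies have density $1$ if it never spends its token. They have density $1\pm hz_{i,t}$ if it spends the token in round $t$. The unconditional density is a mixture of these, so it lies in $[1-h,1+h]$ for every path. The ratio for two paths is at most $(1+h)/(1-h)=e^\varepsilon$. In Algorithm 2, each client takes part in at most one run of Algorithm 1. □

### C. Optimality Analysis

The following bounds use only $\pm1$-valued paths with at most $k$ changes. They therefore apply in every dimension.

*Theorem 4:* Let $\varepsilon\le1$ and $\beta\le1/4$.

1. No $\varepsilon$-LDP protocol has per-round error $c\Psi(k\log(1/\beta))$ at confidence $1-\beta$.
2. No feedback-free $\varepsilon$-LDP protocol has maximum error $c\Psi(k\log(eT))$ at confidence $3/4$.

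*Corollary 1:* Let $d=1$, $\varepsilon\le1$ and $\beta\le1/4$. The minimax per-round error of $\varepsilon$-LDP protocols at confidence $1-\beta$ is $\Theta(\Psi(k\log(1/\beta)))$. The minimax maximum error of feedback-free ones at confidence $3/4$ is $\Theta(\Psi(k\log(eT)))$.

When $\alpha=0$, the second rate is

$$\min\Big\{1,\ \frac{\log(eT/k)}{\varepsilon}\sqrt{\frac{k\log(eT)}n}\Big\}.$$

For $k\le T^{0.99}$ this has the order of the upper bound in [6]. That work estimates empirical means, which differ from population means by $O(\sqrt{\log(eT)/n})$ uniformly over the rounds. The difference is of lower order as $T/k$ grows.

The next theorem makes the exponent of the horizon explicit.

*Theorem 5:* Let $\varepsilon>0$, $\alpha>0$ and $0<\gamma\le1/2$. Suppose that each client is malicious independently with probability $\alpha$. Put

$$\vartheta=\frac{2\alpha}{(1-\alpha)(e^\varepsilon-1)\gamma},$$

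and assume $\vartheta\log(T/k)\ge2$. Every $\varepsilon$-LDP protocol with per-round error $\gamma$ at confidence $2/3$ has

$$n\ge c\,e^{-\varepsilon}\,\frac{k\,(T/k)^{\vartheta}}{\vartheta\log(T/k)}.\tag{5}$$

For $(\varepsilon,\delta)$-LDP with $\delta\le ce^{-\varepsilon}\alpha/n$, the same statement holds with $\vartheta/4$ in place of $\vartheta$ throughout.

To interpret (5), consider randomized response with a new cohort in every round. This makes no use of slow change and needs a number of clients linear in $T$. As the cohorts grow, its error tends to

$$\gamma_{\rm RR}=\frac{\alpha}{(1-\alpha)\tanh(\varepsilon/2)}.$$

At $\gamma=A\gamma_{\rm RR}\le1/2$, the exponent in (5) is $2/((e^\varepsilon+1)A)$. It tends to one as $\varepsilon\to0$ and $A\to1$. Thus, at high privacy, matching the robustness of randomized response requires a nearly linear dependence on the horizon.

Anomaly detection cannot avoid this cost. When $n$ is far below (5), the proof gives an attack whose transcript, through the target round, is close in total variation to one with no attackers.

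## VII. Conclusion

We determined how far slow change reduces the cost of locally private aggregation, for scalar updates and $\varepsilon\le1$. Without attackers, the horizon costs a squared logarithm in the number of clients. With a constant fraction of attackers, it costs a power of $T$.

These bounds concern the accuracy of each round's aggregate. They do not bound the final loss of a training algorithm that can tolerate occasional bad rounds. We have not determined the optimal joint dependence on $d$ and $\gamma$, or the exact exponent between Theorems 1 and 5. For maximum error at constant confidence with feedback, a gap of at most $O(\sqrt{\log(eT)})$ remains.

## Appendix

### A. Additional Notations

**Reference population.** Let $\ell=\lceil k/2\rceil$ and $m=\lfloor T/\ell\rfloor$. Divide the first $\ell m$ rounds into $\ell$ blocks of length $m$, and keep the path constant afterwards.

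Each block has an independent label $(s,\tau)$. The sign $s$ is uniform. Independently, $\tau=\infty$ with probability $1/2$, and otherwise $\tau$ is uniform on $\{1,\dots,m\}$. Within the block, the path equals $-s$ before position $\tau$ and $s$ from position $\tau$ onward.

Call this law $P_0$. Its paths have at most $2\ell-1\le k$ changes, and its mean is zero in every round. Let $Q$ be the law of the transcript when all clients are benign with law $P_0$.

**Likelihoods.** List the messages in order, and let $\mathcal F_r$ be generated by the first $r$ of them. We write probabilities for discrete messages. Densities handle the general case, since only finitely many paths occur.

The probability of a transcript prefix is a server factor times $\prod_if_i^r(x_i)$. Here $f_i^r(x)$ is the probability that client $i$, holding $x$, gives its recorded replies to the messages it received. Put

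$$L_i^r(x)=f_i^r(x)\big/\mathbb E_{P_0}f_i^r,\qquad B=e^\varepsilon-1.$$

An omitted superscript means the end of the protocol. The factorization gives three facts.

**(F1)** $L_i^r(x)$ is the density of $Q(\cdot\mid x_i=x)$ with respect to $Q$ on $\mathcal F_r$, so it is a $Q$-martingale. Under $\varepsilon$-LDP, $\max_xL_i\le e^\varepsilon\min_xL_i$ and $\min_xL_i\le1$. Hence the values $L_i(x)$ lie in an interval of length $B$.

**(F2)** If $x$ and $x'$ agree through round $t$, then $L_i^r(x)=L_i^r(x')$ until the end of round $t$.

**(F3)** Call $N_i$ a *behavior* if it is a nonnegative $Q$-martingale that starts at one, is determined by client $i$'s view, and changes only when $i$ speaks. The client realizes it by drawing its next message from its $Q$-conditional law tilted by $N_i^{r+1}/N_i^r$. That conditional law also depends only on its view. If the clients use behaviors $N_1,\dots,N_n$, the transcript has density $\prod_iN_i$ with respect to $Q$. A benign client with law $P$ has behavior $\mathbb E_PL_i$. An independent random choice between two behaviors gives their mixture.

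**Alternatives.** Fix $1\le w\le m$ and $0<\rho\le1/4$. Mark $\lfloor m/w\rfloor$ disjoint *windows* of $w$ consecutive rounds in each block. The total number $W$ of windows satisfies $Ww\ge\ell m/2$.

An alternative consists of a window, a sign $s$, and a real number $y\in(\frac{w+1}2,w+\frac12)$ with $2y\notin\mathbb Z$. Let $\mathbb E_{\rm alt}$ denote the uniform average over these choices. Number the window's rounds $1,\dots,w$, let the *target round* $t$ be the integer nearest to $y$, and define

$$h_y(\tau)=\log|y-\tau+1|-\log|y-\tau|=\mathrm{p.v.}\!\int_{\tau-1}^{\tau}\frac{du}{y-u}.$$

This weight is positive exactly when $\tau\le t$. By telescoping,

$$H:=\sum_{\tau\le t}h_y(\tau)=\log\frac{y}{|y-t|}\ge\Lambda:=\log(w+1),\qquad\sum_{\tau=1}^w|h_y(\tau)|\le2H.\tag{6}$$

The alternative law $P$ differs from $P_0$ only in the block $j$ containing the window. It moves mass $\rho$ from the label $(s,\infty)$ to the labels $(s,\tau)$ with $\tau\le t$ in the window, in proportion to $h_y(\tau)$. Its mean is zero before the window and $2s\rho$ in the target round.

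Let $L_{i,j}^r(s,\tau)$ be the average of $L_i^r$ over the labels of the other blocks. Define

$$M_{i,j,s}^r(\tau)=L_{i,j}^r(s,\tau)-L_{i,j}^r(s,\infty),\qquad G_i=\sum_{\tau=1}^wh_y(\tau)M_{i,j,s}(\tau).$$

Write the behavior of a benign client under $P$ as $1+Z_i^r$, stopped at the end of the target round. Then

$$Z_i^r=\frac\rho H\sum_{\tau\le t}h_y(\tau)M_{i,j,s}^r(\tau),$$

and $|Z_i^r|\le\rho B$ under pure privacy. By (F2), $M^r_{i,j,s}(\tau)=0$ for $\tau>t$ until the end of the target round. We may therefore extend the sum to the whole window. By (F1), until that time,

$$Z_i^r=\frac\rho H\,\mathbb E_Q[G_i\mid\mathcal F_r].\tag{7}$$

### B. Key Lemmas

*Lemma 1:* Let $f$ be a compactly supported real step function whose values, including zero, lie in an interval of length $B$. Let $G(y)=\mathrm{p.v.}\int f(u)(y-u)^{-1}du$. For $0<\theta<1$,

$$\int_{\mathbb R}\big(\cosh(\theta G/B)-1\big)\,dy\le\frac{\pi^2}{2(1-\theta)B^2}\int_{\mathbb R}f^2.$$

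*Lemma 2:* Whenever the values $L_i(x)$ lie in an interval of length $B$, we have, for $0<\theta<1$,

$$\mathbb E_{\rm alt}\big[\cosh(\theta G_i/B)-1\big]\le\frac{40}{(1-\theta)k}.$$

*Lemma 3:* For every $a>0$ there is a $Q$-martingale $Y_i$ that starts at zero, is determined by client $i$'s view, changes only when $i$ speaks, and satisfies

$$Y_i^*\le3a,\qquad\mathbb E_Q(Z_i-Y_i)^2\le C\,\mathbb E_Q\big[(Z_i^*)^2\mathbf 1\{Z_i^*>a/2\}\big].$$

### C. Proofs of Lemmas 1 to 3

*Proof of Lemma 1:* In the upper half-plane, let

$$F(z)=\frac{\mathrm i}\pi\int\frac{f(u)}{z-u}\,du=U(z)+\mathrm iV(z).$$

The function $U$ is the Poisson integral of $f$, and $V$ tends to $G/\pi$ almost everywhere on the real axis. Let $v$ be the midpoint of the given interval, so that $|U-v|\le B/2$. Put $a=\theta\pi/B$ and

$$\Phi(\zeta)=\cos(a(\zeta-v))-\cos(av)-a\zeta\sin(av).$$

Then $\Phi(0)=\Phi'(0)=0$, and $|\Phi(\zeta)|\le a^2\zeta^2/2$ for real $\zeta$.

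Since $F(z)=O(1/|z|)$, Cauchy's theorem gives $\int\Phi(F)=0$ along every line $\operatorname{Im}z=\eta>0$. Taking real parts,

$$\int\cos(a(U-v))\,(\cosh(aV)-1)=-\int\Phi(U)\le\frac{a^2}2\int U^2\le\frac{a^2}2\int f^2.$$

The cosine is at least $\cos(\theta\pi/2)\ge1-\theta$. Let $\eta\to0$ and apply Fatou's lemma. □

*Proof of Lemma 2:* Fix the transcript. The block labels are independent under $P_0$, so

$$\sum_j\operatorname{Var}_{P_0}(L_{i,j})\le\operatorname{Var}_{P_0}(L_i)\le B^2/4.$$

The label $(s,\infty)$ has probability $1/4$, and each other label has probability $1/(4m)$. Using $(u-v)^2\le2(u-e)^2+2(v-e)^2$, with $e$ the mean of $L_{i,j}$, we get

$$\operatorname{Var}_{P_0}(L_{i,j})\ge\frac1{8m}\sum_{s,\tau}M_{i,j,s}(\tau)^2,$$

where $\tau$ ranges over the whole block. Hence $\sum_{j,s,\tau}M_{i,j,s}(\tau)^2\le2mB^2$.

For each window and sign, apply Lemma 1 to the function equal to $M_{i,j,s}(\tau)$ on $(\tau-1,\tau]$ for $1\le\tau\le w$, and zero elsewhere. Its transform at $y$ is $G_i$. There are $2W$ such functions, and $y$ ranges over an interval of length $w/2$. The average is therefore at most

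$$\frac1{Ww}\cdot\frac{\pi^2\cdot2mB^2}{2(1-\theta)B^2}\le\frac{2\pi^2}{(1-\theta)\ell}\le\frac{40}{(1-\theta)k}.\qquad\square$$

*Proof of Lemma 3:* Drop the index $i$. Let $\Delta_r$ be the increments of $Z$, and let $S$ be the expectation on the right side of the lemma. Define the martingale of large increments,

$$X^r=\sum_{r'\le r}\Big(\Delta_{r'}\mathbf 1\{|\Delta_{r'}|>a\}-\mathbb E_Q\big[\Delta_{r'}\mathbf 1\{|\Delta_{r'}|>a\}\mid\mathcal F_{r'-1}\big]\Big).$$

The increments of $Z-X$ have absolute value at most $2a$. Let $Y$ be $Z-X$ stopped at the first time $\sigma$ when its absolute value exceeds $a$. Then $Y^*\le3a$. By (F3), the client can compute $Y$, and $Y$ changes only when that client speaks.

Let $\nu$ be the first time that $|Z|>a/2$. No earlier increment exceeds $a$ in absolute value. By orthogonality of martingale increments,

$$\mathbb E(X^{\rm end})^2\le\mathbb E\sum_{r\ge\nu}\Delta_r^2=\mathbb E\big[\big(\Delta_\nu^2+(Z^{\rm end}-Z^\nu)^2\big)\mathbf 1\{\nu<\infty\}\big]\le8S.$$

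Thus $\mathbb E(X^*)^2\le32S$.

If $\sigma$ never occurs, then $Z^{\rm end}-Y^{\rm end}=X^{\rm end}$. Otherwise the difference equals $X^\sigma+Z^{\rm end}-Z^\sigma$. In that case, either $Z^*>a/2$ or $X^*>a/2\ge Z^*$. So in all cases

$$|Z^{\rm end}-Y^{\rm end}|\le3X^*+2Z^*\mathbf 1\{Z^*>a/2\}.$$

Squaring and taking expectations proves the lemma. □

### D. Proofs of Theorems 1 and 2

*Proof of Theorem 1:* Fix $t$ and a unit vector $v$, and put $R'=R+1$. For a benign client, let $X_i$ be the sum of $z_{i,r}\langle g_{i,r},v\rangle$ over the rounds $r\in D(t)$ in which it is polled. The token is spent in round $r$ with probability $\pi_i(r)$, independently of the Gaussian vectors. Hence

$$\mathbb EX_i=\frac{qh}4\sqrt{2/\pi}\,\langle\mu_t,v\rangle.$$

Condition on the path, the polls and the spending time. The summands are then independent. All but at most one are standard normal, and the remaining one has the absolute value of a standard normal. Since $qR'\le1/2$,

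$$\mathbb E\cosh X_i=\big(1+q(\sqrt e-1)\big)^{|D(t)|}\le1+qR'.$$

For $|s|\le1$ we have $e^{sx}-1-sx\le2s^2(\cosh x-1)$. Thus $\mathbb Ee^{s(X_i-\mathbb EX_i)}\le e^{2s^2qR'}$. By Chernoff's bound, with probability at least $1-e^{-\lambda}$,

$$\sum_{i\text{ benign}}(X_i-\mathbb EX_i)\le3\sqrt{nqR'\lambda}+3\lambda.$$

Whatever they send, the malicious clients contribute at most the sum of $|\langle g_{i,r},v\rangle|$ over their polls in $D(t)$. A standard normal $g$ has $\mathbb Ee^{|g|}<3$. So this sum is at most $2q\alpha nR'+\lambda$ with probability at least $1-e^{-\lambda}$. Normalizing by $n$ rather than by the number of benign clients adds bias at most $\alpha$.

Take a union bound over a $1/2$-net of the sphere with at most $5^d$ points, using $\lambda=d\log5+\log(2/\beta)$. Since $h\ge c\varepsilon$, the error is at most

$$\frac{CR'}{\varepsilon}\Big(\alpha+\sqrt{\frac{kb\lambda}n}+\frac{kb\lambda}n\Big).$$

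Projection does not increase the error and caps it at $2$, so the last term can be absorbed. For the stated choice of $b$,

$$\sqrt{b\kappa/n}\le\alpha+\sqrt{2\kappa/n},\qquad R'\le C\Big(1+\frac{\log(T/k)}{\log(2+n\alpha^2/\kappa)}\Big).$$

This gives $C\Psi(\kappa)$. □

*Proof of Theorem 2:* Let $n'$ be the cohort size and $\lambda=\log(eT)$. Chernoff's bound holds for sampling without replacement [24]. So, with probability at least $7/8$, every cohort has a malicious fraction of at most $2\alpha+C\lambda/n'$.

When a cohort starts, its benign data and coins are independent of the history. If updates depend on outputs, define $y_i$ as though the latest output were repeated from then on. This path is fixed when the cohort starts, and it agrees with the actual path through the next refresh. It is monotone in $[0,1]$, hence admissible with $k=1$.

Apply Theorem 1 with $\beta=1/(16T^2)$ to each of the at most $2T^2$ estimates. The hypothesis gives $n'\ge C(d+J^2b\lambda)/(\varepsilon\gamma)^2$, and the scalar trackers have $R\le J$. Thus, with total probability at least $3/4$, every estimate has error below $\xi$.

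On this event, a refresh triggered by the scalar estimate implies $\mathbb E\,y(t)\ge\xi$. The expected variation since the preceding refresh is then at least $\xi$. By (3), there are at most $2k/\xi$ such refreshes and at most $k$ others, so the cohorts suffice.

In a round without a refresh, $\mathbb E\,y(t)\le3\xi$. Since $\|x(t)-x(t_0)\|\le2y(t)$, the mean has moved by at most $6\xi$. The error is therefore below $7\xi=\gamma$. □

### E. Proof of Theorem 4

*Proof:* Take $w=\lceil\sqrt m\rceil$. Then $\Lambda\ge c\log(eT/k)$ and $W\ge\sqrt T/6$. Let $\lambda=\log(1/\beta)$ for Part 1 and $\lambda=\log(eT)$ for Part 2. Put

$$\kappa=k\lambda,\qquad b=n\alpha^2/\kappa,\qquad\rho=c_1\Psi(\kappa).$$

Lemma 2 with $\theta=1/2$ gives $\mathbb E_{\rm alt}|G_i|^p\le80\,p!\,(2B)^p/k$ for even $p\ge2$. By (6), (7) and Doob's inequality,

$$\mathbb E_{\rm alt}\mathbb E_Q(Z_i^*)^p\le\frac{320}k\Big(\frac{2pB\rho}{\Lambda}\Big)^p.\tag{8}$$

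**Step 1: Cancelling the signal.** Fix a small constant $\eta>0$. We show that, if $c_1$ is small enough, each alternative admits an attack whose resulting behaviors satisfy

$$N_i\ge\frac14,\qquad\mathbb E_{\rm alt}\sum_i\mathbb E_Q(N_i-1)^2\le\eta\lambda.\tag{9}$$

We use $B\le2\varepsilon$ and $|Z_i|\le\rho B\le1/2$.

*Case $b\le12$.* Corrupt no one, so that $N_i=1+Z_i$. Here $\rho\le Cc_1\Lambda\sqrt{\kappa/n}/\varepsilon$. By (8) with $p=2$, the sum in (9) is at most $Cc_1^2\lambda$.

*Case $b>12$.* Corrupt each client independently with probability $\alpha'=\alpha/2$. More than $\alpha n$ clients are chosen with probability at most $e^{-\alpha n/6}\le e^{-2\lambda}$. Abandoning the attack on that event makes it admissible and changes probabilities by at most $e^{-2\lambda}$.

A corrupted client uses the behavior $1-(1-\alpha')Y_i/\alpha'$, for a martingale $Y_i$ with $Y_i^*\le\alpha'$ chosen below. By (F3), the resulting mixture is

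$$N_i=1+(1-\alpha')(Z_i-Y_i)\ge(1-\alpha')(1+Z_i)\ge\frac14.$$

Let $p$ be the least even integer that is at least $\log b$. Then $\rho\le Cc_1(\alpha/\varepsilon)\max\{1,\Lambda/p\}$.

If $\Lambda\le p$, then $Z_i^*\le\rho B\le\alpha'$ for small $c_1$. Take $Y_i=Z_i$, so that $N_i=1$.

If $\Lambda>p$, take $Y_i$ from Lemma 3 with $a=\alpha/6$. Use $x^2\mathbf 1\{x>a/2\}\le(a/2)^2(2x/a)^p$ together with (8). The sum in (9) is then at most

$$\frac{Cn\alpha^2}k\Big(\frac{24pB\rho}{\alpha\Lambda}\Big)^p\le Cb\lambda(Cc_1)^p\le C\lambda(eCc_1)^p\le\eta\lambda.$$

This proves (9). Let $P^*=(\prod_iN_i)\,Q$ be the law of the attacked transcript through the target round.

**Step 2: Part 1.** For $x\ge1/4$ we have $-\log x\le-(x-1)+2(x-1)^2$. Since $\mathbb E_QN_i=1$, (9) gives an alternative with

$$\mathrm{KL}(Q\|P^*)=\sum_i\mathbb E_Q[-\log N_i]\le2\eta\lambda.$$

Suppose the protocol has per-round error $\rho$, and let $E=\{|\hat\mu_t|<\rho\}$ in the target round. The reference mean is zero, so $Q(E)\ge3/4$. The alternative mean is $\pm2\rho$, so $P^*(E)\le\beta+e^{-2\lambda}\le2\beta\le1/2$.

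The binary divergence is therefore at least a positive constant. By (2), it is also at least $\frac34\log\frac1{2\beta}-\log2$. Together these give $\mathrm{KL}(Q\|P^*)\ge c\lambda$, a contradiction for small $\eta$.

**Step 3: Part 2.** Without feedback, the clients' message sequences are independent given the public coins. Hence

$$\mathrm{KL}(P^*\|Q)=\sum_i\mathbb E_Q[N_i\log N_i]\le\sum_i\mathbb E_Q(N_i-1)^2.$$

For each window, consider the event that the first round with $|\hat\mu|\ge\rho$ lies in that window. These $W$ events are disjoint. By Markov's inequality, some alternative has both $\mathrm{KL}(P^*\|Q)\le3\eta\lambda$ and a window event of $Q$-probability at most $3/W$. Let $E$ be the part of that event on which this first round is no later than the target round.

Suppose the protocol has maximum error $\rho$. Under the alternative, accuracy in all rounds implies $E$. Thus $P^*(E)\ge3/4-e^{-2\lambda}\ge1/2$. By (2),

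$$3\eta\log(eT)\ge\tfrac12\log(\sqrt T/18)-\log2.$$

For small $\eta$, this fails once $T$ exceeds an absolute constant. For smaller $T$, use Part 1 with $\beta=1/4$, since $\Psi(C\kappa)\le C'\Psi(\kappa)$. □

### F. Proof of Theorem 5

*Proof:* Take $w=m$ and $\rho=\gamma/2$. Put $a=\alpha/(1-\alpha)$ and $u=\vartheta\log(T/k)$. Say that client $i$ *crosses* when $Z_i$ first reaches or exceeds $a$.

**Crossings are rare.** We have $H\ge\log(m+1)\ge\log(T/k)$. By (7), a crossing implies $\max_r|\mathbb E_Q[G_i\mid\mathcal F_r]|\ge Bu$. Apply Doob's inequality and Lemma 2 with $\theta=1-1/u$. Since $u\ge2$,

$$\mathbb E_{\rm alt}\,Q(i\text{ crosses})\le\frac{40u}{k(\cosh(u-1)-1)}\le\frac{Cue^{-u}}k.\tag{10}$$

**The attack.** A malicious client draws its next message from its $Q$-conditional law, reweighted in proportion to $(1-Z_i^{r+1}/a)_+$. The normalizing constant is at least $1-Z_i^r/a$, which is positive before a crossing. By induction, its behavior $N_i'$ satisfies $N_i'\le(1-Z_i/a)_+$.

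The overall behavior is $N_i=(1-\alpha)(1+Z_i)+\alpha N_i'$. Before client $i$ crosses,

$$N_i\le(1-\alpha)(1+Z_i)+\alpha(1-Z_i/a)=1.$$

When it crosses, $N_i\le1+Z_i\le e^\varepsilon$.

Consequently, $\prod_iN_i\le1$ until some client crosses, and the product is at most $e^\varepsilon$ at the first crossing. For every event $E$ determined by the end of the target round, the attacked law therefore satisfies

$$P^*(E)\le Q(E)+e^\varepsilon\sum_iQ(i\text{ crosses}).\tag{11}$$

**The contradiction.** Suppose (5) fails with a small enough $c$. By (10), there are a window and a value $y$ for which the last terms of (11), summed over the two signs, total less than $1/3$.

These two alternatives have the same target round, where their means are $\gamma$ and $-\gamma$. Their success events $\{|\hat\mu_t\mp\gamma|<\gamma\}$ are disjoint. By (11), the two success probabilities sum to less than $4/3$. One of them is below $2/3$, a contradiction.

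**Approximate privacy.** Identity (7) does not use privacy. Let $\tilde L_i$ be $L_i$ clipped to $[e^{-\varepsilon},e^\varepsilon]$, an interval of length at most $2B$. Definition 1 gives $\mathbb E_Q|L_i(x)-\tilde L_i(x)|\le2\delta$ for every $x$. Define $\tilde G_i$ from $\tilde L_i$, and write

$$Z_i^r=\tilde Z_i^r+e_i^r,\qquad\tilde Z_i^r=\frac\rho H\,\mathbb E_Q[\tilde G_i\mid\mathcal F_r].$$

By (6), $|\tilde Z_i^r|\le B$. Also, the martingale $e_i$ satisfies $\mathbb E_Q|e_i|\le8\rho\delta\le2\delta$ at every stopping time.

A crossing requires $\tilde Z_i^*\ge a/2$ or $e_i^*\ge a/2$. By Lemma 2 with $2B$ in place of $B$, the first event obeys (10) with $u/4$ in place of $u$. The second has probability at most $4\delta/a$.

At a crossing, $N_i\le e^\varepsilon+|e_i|$, so (11) gains at most $2n\delta$. The terms involving $\delta$ total at most $6ne^\varepsilon\delta/\alpha$, which is a small constant by hypothesis. The same contradiction follows. □

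## References

[1] J. Le, D. Zhang, X. Lei, L. Jiao, K. Zeng, and X. Liao, "Privacy-preserving federated learning with malicious clients and honest-but-curious servers," *IEEE Trans. Inf. Forensics Security*, vol. 18, 2023.

[2] Ú. Erlingsson, V. Pihur, and A. Korolova, "RAPPOR: Randomized aggregatable privacy-preserving ordinal response," in *Proc. CCS*, 2014.

[3] B. Ding, J. Kulkarni, and S. Yekhanin, "Collecting telemetry data privately," in *Proc. NeurIPS*, 2017.

[4] M. Joseph, A. Roth, J. Ullman, and B. Waggoner, "Local differential privacy for evolving data," in *Proc. NeurIPS*, 2018.

[5] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," in *Proc. SODA*, 2019.

[6] O. Ohrimenko, A. Wirth, and H. Wu, "Randomize the future: Asymptotically optimal locally private frequency estimation protocol for longitudinal data," in *Proc. PODS*, 2022.

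[7] M. Zhou, T. Wang, T.-H. H. Chan, G. Fanti, and E. Shi, "Locally differentially private sparse vector aggregation," in *Proc. IEEE S&P*, 2022.

[8] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," in *Proc. STOC*, 2020.

[9] A. Cheu, A. Smith, and J. Ullman, "Manipulation attacks in local differential privacy," in *Proc. IEEE S&P*, 2021.

[10] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

[11] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Trans. Inf. Syst. Secur.*, vol. 14, no. 3, 2011.

[12] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer, "Lower bounds for differential privacy under continual observation and online threshold queries," in *Proc. COLT*, 2024.

[13] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," in *Proc. FOCS*, 2019.

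[14] M. Joseph, J. Mao, and A. Roth, "Exponential separations in local differential privacy," in *Proc. SODA*, 2020.

[15] Y. Liu, X. Chang, and Q. Hu, "Sharp critical rates for locally private distribution estimation," 2026, *arXiv:2611.01289*.

[16] J. Acharya, Z. Sun, and H. Zhang, "Robust testing and estimation under manipulation attacks," 2021, *arXiv:2104.10740*.

[17] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "On the privacy-robustness-utility trilemma in distributed learning," in *Proc. ICML*, 2023.

[18] H. Sun, J. Imola, and X. He, "Robust, lightweight locally differentially private histogram estimation and the role of dropout attacks," 2026, *arXiv:2611.24623*.

[19] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[20] A. Zygmund, *Trigonometric Series*, vol. I, 2nd ed. Cambridge Univ. Press, 1959, ch. VII.

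[21] R. F. Gundy, "A decomposition for $L^1$-bounded martingales," *Ann. Math. Statist.*, vol. 39, 1968.

[22] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, vol. 113, 2018.

[23] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM J. Comput.*, vol. 43, no. 2, 2014.

[24] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
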